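# The Speed Limit of PINN Point Selection: Dispersion Sets the Value of a Collocation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Point selection methods such as PINNACLE train a physics-informed neural network (PINN) in rounds, each on at most $k$ collocation points. On evolution equations, the learned region is seen to advance from the initial boundary as a front. We ask *how fast the best possible selection rule can move this front*, and answer in the kernel regime. For a linear equation whose waves decay like $t^{-\sigma}$, every rule needs at least a constant times $WT^3/k^{\kappa}$ rounds to learn a solution of width $W$ up to time $T$, where $\kappa=(3+\sigma)/(1+\sigma)$. This holds even if the rule knows the solution and trains each round to convergence. For wave trains, a rule that packs its points into tubes along the group velocity attains the bound up to logarithms. The optimal exponent is thus $3$ for advection, $5/2$ for long KdV waves and $7/3$ for the 1D Schrödinger equation. Selection from a sparse random pool has exponent at most $1$, whatever its criterion. For advection we also determine how many rounds a budget of experimental points can save.

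## 1 Introduction

PINNs are trained on several types of points: collocation points for the PDE, collocation points for the initial condition (IC), and experimental points at which the solution is measured. PINNACLE (Lau et al., 2024) selects all types jointly under a budget. It trains on the selected set, discards part of it, and selects again.

In its advection experiment (their Figure 3a), the selected points begin near the initial boundary and travel forward in time, and the learned solution follows them. Earlier work encouraged such behavior through causal weights or curricula (Krishnapriyan et al., 2021; Wang et al., 2022a; Daw et al., 2023). These works compare particular rules. We know of no result on how fast *any* rule can move the front, or on what a larger budget buys.

One might expect $WT/k$ rounds, enough to cover the domain once. However, a discarded point no longer constrains the network, so later rounds undo earlier ones. We determine the price of this forgetting. Our contributions are the following:

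- We prove a speed limit for all selection rules, with a budget exponent set by dispersive decay (Sec. 4.2). Points may be clustered arbitrarily, and the kernel need not be local or stationary.
- We show that sparse random pools lose the superlinear gain in $k$, and we bound the gain from experimental points (Sec. 4.3).
- We give a rule that attains the speed limit and the experimental-point bound up to logarithms (Secs. 5 and 6).

Related works are discussed in Appendix A.

## 2 Background

**Evolution equations.** Let $p$ be a real polynomial on $\mathbb R^d$, and let $D=d+1$. The function to be learned solves
$$\mathcal Nu:=\partial_tu-ip(-i\nabla_x)u=0,\qquad u(\cdot,0)=u_0 .$$
Advection has $p=\beta\cdot\xi$, linear KdV has $p=\xi^3$, and the Schrödinger equation has $p=-|\xi|^2$. We normalize $\|u_0\|_2=1$, so that $\|u(\cdot,t)\|_2=1$ for all $t$. The *width* of the solution is $W=\|u\|_\infty^{-2}$. The *spectrum* of a function is the support of its Fourier transform.

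**NTK of PINNs.** In the kernel regime (Wang et al., 2022b), the network output moves in the reproducing kernel Hilbert space $\mathcal H$ of a fixed neural tangent kernel (NTK). We use the augmented space of Lau et al. A training point $z$ is a location together with a type, and $F[f](z)$ equals $\mathcal Nf(x,t)$, $f(x,0)$ or $f(x,t)$ for PDE, IC and experimental points respectively.

Define $\Theta_z\in\mathcal H$ by $\langle f,\Theta_z\rangle_{\mathcal H}=F[f](z)$. For a finite set $Z$, let $\Theta(Z)$ be the Gram matrix of these elements and $P_Z$ the projection onto their span. Let $I_Zf$ be the element of least norm in $\mathcal H$ that has the same $F$-values as $f$ on $Z$.

## 3 Point Selection Problem Setup

The output starts at $\hat u_0=0$. Round $n$ selects a finite set $Z_n$, with at most $k$ PDE points and any number of IC points, and performs
$$\hat u_{n+1}=\hat u_n+A_n(I_{Z_n}u-\hat u_n),\qquad 0\preceq A_n\preceq P_{Z_n}. \tag{1}$$
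This covers any number of gradient descent (GD) steps on the squared loss, with any positive weights and step size at most $1/\lambda_{\max}$. It also covers damped Gauss–Newton steps and training to convergence ($A_n=P_{Z_n}$). A *rule* is any way of choosing $Z_n$ and $A_n$. Experimental points are used only where stated.

We measure the progress of the front by the *learned duration*
$$T_n=\big|\{t\ge0:\ \|\hat u_n(\cdot,t)-u(\cdot,t)\|_2\le \tfrac12\}\big| .$$

**Assumption 1 (Kernel).** The training functionals are bounded on $\mathcal H$, and $\|f\|_2\le C\|f\|_{\mathcal H}$. For each compact set of frequencies, every $f\in L^2(\mathbb R^D)$ with spectrum in that set satisfies $\|f\|_{\mathcal H}\le C\|f\|_2$, with $C$ depending on the set.

For example, a stationary kernel with spectral density $\rho$ has $\|f\|_{\mathcal H}^2=(2\pi)^{-D}\int|\hat f|^2/\rho$. It qualifies if $\rho$ is continuous, positive, bounded and decays fast enough. Such kernels arise from Fourier features (Rahimi and Recht, 2007). Lengths are measured in units of the kernel's correlation length.

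**Assumption 2 (Dispersion).** The spectrum of $u_0$ lies in a compact set $\Gamma$. There are $b\in(0,1]$, $\sigma\ge0$ and a real $\psi\in C_c^\infty$, equal to $1$ on $\Gamma_b:=\Gamma+[-b,b]^d$, such that
$$\Big|\int e^{i(x\cdot\xi+tp(\xi))}\psi(\xi)^2\,d\xi\Big|\le C|t|^{-\sigma}\qquad\text{for all }x\text{ and }t\ne0 .$$

The value $\sigma=0$ is always allowed, and the Schrödinger equation has $\sigma=d/2$. If $d=1$ and $p^{(m)}(\xi_0)\ne0$ with $m\ge2$, van der Corput's lemma gives $\sigma=1/m$ near $\xi_0$ (Stein, 1993, Ch. VIII). Throughout,
$$\kappa=1+\frac2{1+\sigma}.$$
Constants $c,C$ depend only on the fixed quantities in the assumptions and theorem statements. They never depend on $k,n,T,W$ or the rule.

## 4 Speed Limits in the Augmented Space

### 4.1 Training Dynamics Intuition

We first give a heuristic. Let $v$ be the true solution, faded out over a time $\ell$. It satisfies the IC, and its PDE residual is of order $1/\ell$. A round can push the network away from $v$ only by correcting this residual at the selected points.

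At isolated points the correction is as small as the residual. Along a tube of duration $\ell'$, the residual accumulates to $\ell'/\ell$. Dispersion forces such a tube to have cross-section $\ell'^{\,\sigma}$, so the budget pays for $\ell'=k^{1/(1+\sigma)}$. One round therefore adds at most about $k\ell'^2/(W\ell^2)=k^\kappa/(W\ell^2)$ to the squared distance from $v$. The main step of the proof shows that no arrangement of $k$ points does better.

### 4.2 The Budget Exponent

**Theorem 1 (Speed Limit).** Under Assumptions 1 and 2, every rule satisfies
$$T_n\le C\Big(1+\big(nk^\kappa/W\big)^{1/3}\Big).$$

Theorem 1 is proven in Appendix B. For large $T$, reaching $T_n\ge T/2$ thus takes at least $cWT^3/k^\kappa$ rounds.

### 4.3 Random Pools and Experimental Points

We call a rule *pool-based* if it obtains its PDE points as follows.

1. Each round draws $N_{\rm pool}$ fresh independent uniform candidates from a region of volume $V$.
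2. Of the previous round's points, a uniformly random subset of proportion at most $\vartheta<1$ is retained.
3. The rest of the budget is filled from the fresh candidates by an arbitrary criterion.

Both variants of PINNACLE have this form, with a pool about four times the size of the batch being selected (Lau et al., Appendix I).

**Theorem 2 (Random Pools).** Fix $\varepsilon>0$ and $\vartheta<1$. Under Assumptions 1 and 2, if $k\le V$ and $N_{\rm pool}\le V^{1-\varepsilon}$, then every pool-based rule satisfies
$$\mathbb E\,T_n\le C\Big(1+(nk/W)^{1/3}\Big).$$

**Theorem 3 (Experimental Points).** Consider advection under Assumptions 1 and 2. Suppose that $\|f\|_{\mathcal H}^2\le C\int|\hat f|^2e^{|\omega|^\gamma}d\omega$ for some $\gamma<1$, as holds for Matérn kernels. Let a rule use $N_s$ experimental points in total, placed anywhere and reused freely. Then
$$T_n\le Ck\Big(1+\frac{N_s}{W}\Big)\Big(1+\Big(\frac n{W+N_s}\Big)^{1/3}\Big).$$

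These theorems are proven in Appendices C and D.

## 5 Proposed Method

Consider a wave train with carrier frequency $\xi_0$. Let $m\ge2$ be the lowest order, beyond the first, at which some derivative of $p$ is nonzero at $\xi_0$. For advection put $m=\infty$. In this section $\sigma=d/m$. A *tube* is a box of duration about $\ell$ and spatial side about $\ell^{1/m}$ that moves with the group velocity $-\nabla p(\xi_0)$.

> **Algorithm 1: Tube selection**
>
> 1. Split $[0,T]$ into $J$ equal slabs. Cover the solution in each slab by overlapping tubes $Q$, with $\ell\approx k^{1/(1+\sigma)}$.
> 2. Let $Z_Q$ be a grid of PDE points in $Q$. If $Q$ touches the bottom of its slab, add the bottom grid points as IC points (first slab) or experimental points (other slabs).
> 3. In each round, select the $Z_Q$ that maximizes $R^*\Theta(Z_Q)^+R$, where $R$ is the residual vector on $Z_Q$. Train on it to convergence.

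PINNACLE's convergence degree is $R^*\Theta(Z)R$, which measures the effect of one GD step. The score above measures the effect of a whole round.

**Theorem 4 (Attainability, Informal Version of Theorem 5).** For a smooth stationary kernel and a wave train of width $W$, Algorithm 1 reaches any fixed accuracy on $[0,T]$ in $WT^3/(J^2k^\kappa)$ rounds using $(J-1)W$ experimental points, both up to logarithmic factors.

Theorem 4 is formally stated and proven in Appendix E.

## 6 Results and Discussion

**Optimal number of rounds.** Let $u_0=L^{-d/2}e^{i\xi_0\cdot x}U(x/L)$, where $\hat U\in C_c^\infty$ is fixed, $\|U\|_2=1$ and $L\ge T^{1/m}$. Then $W\asymp L^d$, and $u_0$ meets the hypotheses of Theorem 5 with $L$ replaced by a constant multiple. Let $n^*$ be the least number of rounds in which some rule reaches $T_n\ge T/2$. Put $\Lambda=\log(LT)$.

**Corollary 1.** Take a kernel as in Theorem 5, for example the Gaussian kernel. Let the equation be advection, the Schrödinger equation, or any equation with $d=1$. For large $T$ and $\Lambda^C\le k\le T^{1+\sigma}$,
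$$c\,\frac{WT^3}{k^\kappa}\ \le\ n^*\ \le\ \Lambda^C\,\frac{WT^3}{k^\kappa}.$$

*Proof.* In these cases Assumption 2 holds near $\xi_0$ with $\sigma=d/m$, so Theorem 1 gives the lower bound. For the upper bound, apply Theorem 5 with $J=1$ and $\varepsilon=1/8$, followed by Markov's inequality. ∎

| Equation | $\sigma$ | Optimal exponent $\kappa$ |
|---|---|---|
| Advection | $0$ | $3$ |
| Linear KdV, $\xi_0=0$ | $1/3$ | $5/2$ |
| Linear KdV, $\xi_0\neq0$ | $1/2$ | $7/3$ |
| Schrödinger | $d/2$ | $(d+6)/(d+2)$ |

**Cost of the pool.** By Theorem 2, a rule with a sparse pool needs $cWT^3/k$ rounds. For advection this exceeds the optimum by a factor $k^2$, up to logarithms. No change of criterion can close this gap.

**Value of experiments.** Consider advection with a kernel covered by both Theorems 3 and 5, such as $\rho=\exp(-(1+|\omega|^2)^{1/4})$. Suppose $k\ge\Lambda^C$ and $Ck(1+N_s/W)\le T$. Taking $J=1+\lfloor N_s/(W\Lambda^C)\rfloor$ shows that, up to logarithms,
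$$n^*\asymp\frac{WT^3}{k^3\,(1+N_s/W)^2}.$$
Experiments do not change the order until $N_s\approx W$, and then they save rounds quadratically. The single-pass count $WT/k$ is reached when $k(W+N_s)\approx WT$. In this sense the two budgets multiply.

**Limitations.**

- The results concern linear equations on $\mathbb R^d$, a fixed kernel and updates of the form (1). They do not cover Adam or feature learning, and we report no experiments.
- For dispersive equations, sharpness is proved for wave trains only. The exponent for broadband data remains open.
- Rounds are not running time. Algorithm 1 assumes exact solves and scores every tube. With plain GD, the gain in rounds is paid back in gradient evaluations (Remark 1).

## 7 Conclusion

Under a fixed budget, the best front advances like the cube root of the number of rounds. The budget enters through an exponent determined by the dispersion of the equation. Attaining that exponent requires spatially coherent batches, which sparse random pools cannot supply. Whether an evolving NTK can break the limit is a natural next question.

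## Appendix A: Related Works

Training to convergence on successive sets is the block Kaczmarz method. This viewpoint has been used for forgetting (Evron et al., 2022) and for subsampled natural gradients (Goldshlager et al., 2025). The latter work discusses rates that are superlinear in the batch size under spectral decay, for a prescribed sampling law. Our bounds hold for all selection rules and identify the optimal exponent.

The closest lower bounds come from mass movement. Paterson et al. (2009) showed that carrying a constant fraction of mass a distance $T$ on a line takes order $T^3$ local moves. Florescu et al. (2017) obtained $T^{d+2}$ on $\mathbb Z^d$. Those moves act on nonnegative mass in a unit neighborhood. Our updates are signed and nonlocal, and involve $k$ arbitrary points. The budget exponent and its dependence on dispersion have no counterpart in those results.

Several tools are borrowed:

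- Lemma 1 is a form of the noisy Kaczmarz estimate (Needell, 2010).
- Lemma 2 is a dual form of the trace argument behind Fourier-sparse leverage bounds (Borwein and Erdélyi, 2006; Avron et al., 2019).
- Lemma 3 is the $TT^*$ argument of Tomas (1975), and our tubes are Knapp's examples from restriction theory.
- Appendix C uses a large sieve inequality in the style of Donoho and Logan (1992).
- Appendix E combines a partition of unity, as in one-level Schwarz theory (Toselli and Widlund, 2005), with the greedy analysis of DeVore and Temlyakov (1996). See also Griebel and Oswald (2015).

## Appendix B: Proof of the Speed Limit

Write $\omega=(\xi,\tau)$ and $s=\tau-p(\xi)$, so that $\mathcal N$ multiplies Fourier transforms by $is$. Define
$$\Sigma_\delta=\{\xi\in\Gamma_b,\ |s|\le\delta\},\qquad \Sigma^*=(\Sigma_1+[-1,1]^D)\cap(\Gamma_b\times\mathbb R).$$
Let $e^{itp}$ denote the solution operator. We fix
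$$\varphi(t)=\prod_{j\ge1}\Big(\frac{\sin(t/4j^2)}{t/4j^2}\Big)^2 .$$
This is a Schwartz function with spectrum in $[-1,1]$, $0\le\varphi\le1=\varphi(0)$ and $\varphi(t)\le Ce^{-c\sqrt{|t|}}$.

We first compare the training trajectory with an arbitrary function.

**Lemma 1.** For every sequence (1) and every $v\in\mathcal H$,
$$T_n\le C\Big(\|v\|_{\mathcal H}^2+\sum_{j<n}\|I_{Z_j}(u-v)\|_{\mathcal H}^2\Big).$$

*Proof.* Put $e_j=\hat u_j-v$ and $w_j=I_{Z_j}(u-v)$. Since $A_jP_{Z_j}=A_j$, we have $e_{j+1}=(1-A_j)e_j+A_jw_j$. Diagonalize $A_j$ and use $|(1-a)e+aw|^2\le|e|^2+a|w|^2$ for $a\in[0,1]$. This gives
$$\|e_{j+1}\|_{\mathcal H}^2\le\|e_j\|_{\mathcal H}^2+\langle A_jw_j,w_j\rangle_{\mathcal H}\le\|e_j\|_{\mathcal H}^2+\|w_j\|_{\mathcal H}^2. \tag{2}$$
At every time counted in $T_n$ we have $\|\hat u_n(\cdot,t)\|_2\ge1/2$. Hence $T_n\le4\|\hat u_n\|_2^2\le C(\|v\|_{\mathcal H}^2+\|e_n\|_{\mathcal H}^2)$, and summing (2) finishes the proof. ∎

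The next lemma lets us treat any $k$ points as a set of volume $O(k)$.

**Lemma 2.** Let $S\subset\mathbb R^D$ have at most $k$ points, and let $\beta>0$. There is a function $h$ with spectrum in $[-\beta,\beta]^D$ such that $0\le h\le1$, $h=1$ on $S$, and $\|h\|_2^2\le(2\pi/\beta)^Dk$.

*Proof.* Consider the $L^2$ functions with spectrum in $[-\beta/2,\beta/2]^D$. Their reproducing kernels $e_z$ have $\|e_z\|_2^2=(\beta/2\pi)^D$. Let $\Pi$ project onto the span of $\{e_z:z\in S\}$, and let $(q_i)$ be an orthonormal basis of that span. Put
$$h(z)=\frac{\|\Pi e_z\|_2^2}{\|e_z\|_2^2}=(2\pi/\beta)^D\sum_i|q_i(z)|^2 .$$
The first expression gives $0\le h\le1$ and $h=1$ on $S$. The second gives the spectrum and $\int h^2\le\int h\le(2\pi/\beta)^Dk$. ∎

**Lemma 3.** If $|h|\le1$ and $f\in L^2$ has spectrum in $\Sigma_\delta$, then $\|hf\|_2^2\le C\delta\,\|h\|_2^{2/(1+\sigma)}\|f\|_2^2$.

*Proof.* For $a\in L^2(\mathbb R^d)$ put $Ea=h\int e^{i(x\cdot\xi+tp(\xi))}\psi(\xi)a(\xi)\,d\xi$. Then $EE^*g=h\,(G*(\bar hg))$, where $G$ is the integral in Assumption 2. Split $G$ at $|t|=t_0$.

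For each $t$, convolution in $x$ with $G(\cdot,t)$ is uniformly bounded on $L^2$. So the part $|t|\le t_0$ contributes at most $Ct_0$ to $\|EE^*\|$. The other part has Hilbert–Schmidt norm at most $Ct_0^{-\sigma}\|h\|_2^2$. Taking $t_0=\|h\|_2^{2/(1+\sigma)}$ gives $\|E\|^2\le C\|h\|_2^{2/(1+\sigma)}$.

Finally, $hf=(2\pi)^{-D}\int_{|s|\le\delta}e^{ist}Ea_s\,ds$ with $a_s(\xi)=\hat f(\xi,p(\xi)+s)$. The Minkowski and Cauchy–Schwarz inequalities give the claim. ∎

We now solve the equation with zero initial value, up to a remainder in $\Sigma_\delta$.

**Lemma 4.** Let $g\in L^2$ have spectrum in $\Sigma^*$, and let $0<\delta\le1$. Then $g=\mathcal Nw+r$, where
$$w(\cdot,0)=0,\qquad\|w\|_{\mathcal H}\le C\|g\|_2/\delta,\qquad\|r\|_2\le C_0\|g\|_2 .$$
The spectrum of $r$ lies in $\Sigma_\delta$ and contains no spatial frequencies beyond those of $g$.

*Proof.* Define $w'$ by $\widehat{w'}=\hat g\,\mathbf 1_{|s|>\delta}/(is)$, and put $a=w'(\cdot,0)$. Then $\|w'\|_2\le\|g\|_2/\delta$. Cauchy–Schwarz in $\tau$ gives $\|a\|_2^2\le C\|g\|_2^2/\delta$. Take
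$$w=w'-\varphi(\delta t)e^{itp}a,\qquad r=g'+\delta\varphi'(\delta t)e^{itp}a,$$
where $\widehat{g'}=\hat g\,\mathbf 1_{|s|\le\delta}$. The solution operator is unitary, so $\|w\|_2\le C\|g\|_2/\delta$ and $\|r\|_2\le C_0\|g\|_2$. Since $w$ has spectrum in $\Sigma^*$, Assumption 1 bounds $\|w\|_{\mathcal H}$. ∎

Only the values of the remainder on $S$ matter, so we may multiply it by the function of Lemma 2. By Lemma 3 this shrinks it, and we can iterate.

Put $b_j=b/(2(j+1)^2)$, so that $\sum_{j\ge0}b_j<b$. Call $\delta\in(0,1]$ *$j$-admissible* for $S$ if there is a bounded function $h$ with spectrum in $[-b_j,b_j]^D$ such that $h=1$ on $S$ and
$$\|hf\|_2\le\|f\|_2/(2C_0)\qquad\text{for all }f\in L^2\text{ with spectrum in }\Sigma_\delta .$$
By Lemmas 2 and 3, the value
$$\delta_j=c\,(j+1)^{-2D}k^{-1/(1+\sigma)} \tag{3}$$
is $j$-admissible for every $S$ with $|S|\le k$.

**Lemma 5.** Let $|S|\le k$, and let $\delta_j$ be $j$-admissible for $S$ for each $j\ge1$. Let $g\in L^2$ have spectrum in $\Sigma_1\cap(\Gamma\times\mathbb R)$. If the sum below is finite, there is $w\in\mathcal H$ with $w(\cdot,0)=0$, $\mathcal Nw=g$ on $S$, and
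$$\|w\|_{\mathcal H}\le C\sqrt k\,\|g\|_\infty\sum_{j\ge1}2^{-j}/\delta_j .$$

*Proof.* Let $h_0$ come from Lemma 2 with $\beta=b_0$, and let $h_j$ witness the admissibility of $\delta_j$. Put $g_0=h_0g$. Then $g_0=g$ on $S$ and $\|g_0\|_2\le C\sqrt k\|g\|_\infty$.

For $j\ge1$, use Lemma 4 with $\delta=\delta_j$ to write $g_{j-1}=\mathcal Nw_j+r_j$, and put $g_j=h_jr_j$. By induction, the spatial frequencies of $g_j$ lie within $b_0+\dots+b_j<b$ of $\Gamma$ in each coordinate. Its spectrum therefore lies in $\Sigma^*$, and the construction can continue.

Admissibility gives $\|g_j\|_2\le\|g_{j-1}\|_2/2$. Since the spectra stay in a compact set, $g_j\to0$ uniformly. On $S$ we have $g_{j-1}=\mathcal Nw_j+g_j$. Hence $w=\sum_jw_j$ has the required properties. ∎

**Proof of Theorem 1.** For $\ell\ge1$ take $v=\varphi(t/\ell)u$. Then $\|v\|_{\mathcal H}^2\le C\ell$, and $u-v$ vanishes at $t=0$. The function
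$$g=\mathcal N(u-v)=-\ell^{-1}\varphi'(t/\ell)u$$
has spectrum in $\Sigma_1\cap(\Gamma\times\mathbb R)$, and $\|g\|_\infty^2\le C/(W\ell^2)$.

Apply Lemma 5 with (3) to the PDE points of $Z_j$. The resulting $w$ has the same $F$-values as $u-v$ on all of $Z_j$. Therefore
$$\|I_{Z_j}(u-v)\|_{\mathcal H}^2\le Ck^\kappa/(W\ell^2). \tag{4}$$
Lemma 1 gives $T_n\le C(\ell+nk^\kappa/(W\ell^2))$. Choose $\ell=1+(nk^\kappa/W)^{1/3}$. ∎

**Remark 1.** One GD step has $A=\sum_z\eta_z\Theta_z\otimes\Theta_z\preceq1$. Assumption 1 gives $\|\Theta_z\|_{\mathcal H}\ge c$, so $\eta_z\le C$. The increment $\langle Aw,w\rangle_{\mathcal H}$ in (2) is then $\sum_z\eta_z|F[u-v](z)|^2$, which is at most $C/(W\ell^2)$ per PDE point. Hence plain GD needs $cWT^3$ gradient evaluations at PDE points, for every $k$ and every selection rule.

## Appendix C: Proof for Random Pools

We may assume $V$ is large, since otherwise $k$ is bounded and Theorem 1 applies. Fix a round with PDE set $S$. Put $R=V^{\varepsilon/(2D)}$ and $M=\lceil6/\varepsilon\rceil$. Call $S$ *bad* if one of its points has $M$ others within distance $R$.

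**Bad sets are rare.** Condition on all the pools. Given candidates of ages $a_0,\dots,a_M$ (in rounds) all lie in $S$ with probability at most $\vartheta^{a_0+\dots+a_M}$, because they must survive every intervening retention step. The candidates are independent and uniform, so a union bound gives
$$\Pr(S\text{ bad})\le\Big(\frac{N_{\rm pool}}{1-\vartheta}\Big)^{M+1}\Big(\frac{CR^D}V\Big)^M\le CV^{1-M\varepsilon/2}\le CV^{-2}.$$

**Other sets admit larger $\delta_j$.** If $S$ is not bad, greedy coloring splits it into $R$-separated classes $S_1,\dots,S_M$. Let $\Phi(z)=\prod_{i=1}^D\varphi(z_i)$ and $\beta=b_j/M$. Suppose $\beta R$ exceeds a large constant.

On each class, the matrix $\Phi(\beta(z-z'))$ has unit diagonal and off-diagonal row sums at most $1/2$. So there are coefficients $|a_z|\le2$ for which $h^{(i)}=\sum_{z\in S_i}a_z\Phi(\beta(\cdot-z))$ equals $1$ on $S_i$. Separation gives $|h^{(i)}|\le C$. The function $h=1-\prod_i(1-h^{(i)})$ equals $1$ on $S$, has spectrum in $[-b_j,b_j]^D$, and satisfies
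$$|h|^2\le C\sum_{z\in S}\Phi(\beta(\cdot-z)). \tag{5}$$

Let $f$ have spectrum in $\Sigma_\delta$, with $1/R\le\delta\le1$. For any $y$, the function $f_{z,y}=f\,\Phi((\cdot-z-y)/R)$ has spectrum in a set of measure at most $C\delta$. Hence $|f(z+y)|^2\le C\delta\|f_{z,y}\|_2^2$. Summing over each separated class gives $\sum_{z\in S}|f(z+y)|^2\le C\delta\|f\|_2^2$. Together with (5), this yields
$$\|hf\|_2^2\le C\beta^{-D}\delta\|f\|_2^2 .$$

Thus $\delta_j=c(j+1)^{-2D}$ is $j$-admissible for all $j\le2\log_2V$. Indeed, both conditions on $R$ hold in this range when $V$ is large. For larger $j$ use (3), and note that $2^{-j/2}k\le1$. Then $\sum_j2^{-j}/\delta_j\le C$.

**Proof of Theorem 2.** Take $v$ as in Theorem 1. When $S$ is not bad, Lemma 5 gives (4) with $k$ in place of $k^\kappa$. When $S$ is bad, we use (4) itself, with $k^\kappa\le kV^2$. Each round therefore contributes at most $Ck/(W\ell^2)$ in expectation. Apply Lemma 1 with $\ell=1+(nk/W)^{1/3}$. ∎

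## Appendix D: Proof for Experimental Points

After a shear, $\mathcal N=\partial_t$ and $u=u_0(x)$. Fix $\gamma'\in(\gamma,1)$. Say that $f$ has *size $A$ in $L^q$* if
$$\|\partial^\alpha f\|_q\le A\,C^{|\alpha|+1}(|\alpha|!)^{1/\gamma'}\qquad\text{for all }\alpha .$$
We use three standard facts about these Gevrey bounds.

- Size $A$ in $L^2$ implies $\int|\hat f|^2e^{c|\omega|^{\gamma'}}\le CA^2$, and hence $\|f\|_{\mathcal H}\le CA$.
- Sizes multiply under products $L^\infty\times L^q\to L^q$, by the Leibniz rule.
- There is $\mu\ge0$ of integral $1$, supported in $[-\frac12,\frac12]^D$, with size $1$ in $L^1$.

By Bernstein's inequality, $u_0$ has size $1$ in $L^2(\mathbb R^d)$ and size $W^{-1/2}$ in $L^\infty$.

**The comparison function.** Let $\ell\ge4k$. Let $X$ be the union of the strip $\{|t|\le2\ell\}$ and the boxes $\{|x-x_e|_\infty\le1,\ |t-t_e|\le2\ell\}$ around all experimental points $(x_e,t_e)$ that the rule uses. Put
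$$\chi=\mathbf 1_X*\big(\ell^{-1}\mu(x,t/\ell)\big),\qquad v=\chi u,\qquad g=\mathcal N(u-v)=-u\,\partial_t\chi .$$
The support of $\chi$ lies in the union of $\{|t|\le3\ell\}$ and a set of volume at most $CN_s\ell$. Hence $\|v\|_{\mathcal H}^2\le C\ell(1+N_s/W)$. Also, $g$ has size $W^{-1/2}/\ell$ in $L^\infty$. For every IC or experimental point $(x_e,t_e)$, both $u-v$ and $g$ vanish on the segment $\{x_e\}\times[t_e-\ell,t_e+\ell]$.

**One round.** Let $t_1,\dots,t_k$ be the times of the round's PDE points, and let $O=\bigcup_i(t_i-2,t_i+2)$. Each component of $O$ has length at most $4k$. For $t\in O$ put $\tilde g(x,t)=\int_{t^-}^tg(x,t')\,dt'$, where $t^-$ is the left endpoint of the component containing $t$. On $\mathbb R^d\times O$, this function has size $kW^{-1/2}/\ell$ in $L^\infty$.

Let $h=\mathbf 1_Y*\mu$, where $Y$ is the union of the sup-norm unit balls around the PDE points. Then $h=1$ near these points, $h$ is compactly supported in $\mathbb R^d\times O$, and $h$ has size $\sqrt k$ in $L^2$.

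The function $w=h\tilde g$ satisfies $\mathcal Nw=g$ at the PDE points. It vanishes at all IC and experimental points, because $\ell\ge4k$. Therefore
$$\|I_{Z_j}(u-v)\|_{\mathcal H}^2\le\|w\|_{\mathcal H}^2\le Ck^3/(W\ell^2).$$

**Proof of Theorem 3.** Lemma 1 is deterministic, so $v$ may depend on all the points selected. It gives
$$T_n\le C\Big(\ell\big(1+N_s/W\big)+\frac{nk^3}{W\ell^2}\Big).$$
Choose $\ell=4k\big(1+(n/(W+N_s))^{1/3}\big)$. ∎

## Appendix E: Formal Statement and Proof of Theorem 4

**Theorem 5 (Attainability).** Let the kernel be stationary, with a $C^1$ spectral density satisfying $0<\rho(\omega)\le Ce^{-c|\omega|^\gamma}$ for some $\gamma\in(0,1]$. Fix $\varepsilon,B>0$ and $\xi_0$, and define $m$ and $\sigma=d/m$ as in Sec. 5, with $1/\infty=0$. Let $T\ge1$ and $L\ge T^{1/m}$. Suppose that $u_0$ has spectrum in $\{|\xi-\xi_0|\le BT^{-1/m}\}$ and that $\||x|u_0\|_2\le L$.

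Put $\Lambda=\log(LT)$. If $LT$ is large enough and $\Lambda^C\le k\le(T/J)^{1+\sigma}$, then Algorithm 1, with the grids specified below, reaches
$$\int_0^T\|\hat u_n(\cdot,t)-u(\cdot,t)\|_2^2\,dt\le\varepsilon T\qquad\text{for some }n\le\Lambda^C\frac{L^dT^3}{J^2k^\kappa}.$$
Each round uses at most $k$ points of all types together. At most $(J-1)L^d\Lambda^C$ experimental points are used in total.

The proof approximates the solution by a sum of elements from the tube subspaces, and then shows that greedy selection exploits this decomposition.

**Normalization.** Write functions as $e^{i(\xi_0\cdot x+tp(\xi_0))}f(x+t\nabla p(\xi_0),t)$. This substitution preserves the $L^2$ norms and the assumptions on $\rho$, and multiplies each training functional by a number of modulus one. We may therefore assume that $\xi_0=0$ and that all monomials of $p$ have degree at least $m$. For advection, $p=0$.

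Call a quantity *negligible* if it is $O((LT)^{-j})$ for every $j$. Let $\eta\in(0,1)$ be a small constant, chosen at the end. Constants written $C_\eta$ may depend on it. Put
$$\Delta=T/J,\quad\nu=2+1/\gamma,\quad r=\lceil\Lambda\rceil,\quad\ell=k^{1/(1+\sigma)}\Lambda^{-\nu D-5},\quad G=\ell\Lambda^{\nu+4}.$$
The hypotheses give $1\le\ell\le\Delta$ and $G\le T/\Lambda$.

**Tubes and grids.** Rescale a fixed smooth partition of unity with bounded overlap, so that its members are supported in boxes of spatial side $2\ell^{1/m}$ and duration $2\ell$. Intersect these boxes with the slabs $\{j\Delta\le t\le(j+1)\Delta\}$, $0\le j<J$. The tubes $Q$ are the intersections that have interior and meet $\{|x|_\infty\le L/\eta\}$. Write $\zeta_Q$ for the corresponding members of the partition. There are at most $C_\eta L^dT/\ell^{1+\sigma}$ tubes.

Cut each side of $Q$ into the fewest equal pieces of length at most $r^{-1-1/\gamma}$, and place $r$ equispaced nodes in each piece. The product grid defines $Z_Q$ as in Algorithm 1. It has at most $C\ell^{1+\sigma}\Lambda^{\nu D}\le k$ points, at no more than $C\ell\Lambda^\nu$ distinct times. Each slab after the first uses at most $C_\eta L^d\Lambda^{\nu d}$ experimental points. Write $P_Q=P_{Z_Q}$.

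**Lemma 6.** For every PDE point $z\in Q$, the distance from $\Theta_z$ to $\operatorname{ran}P_Q$ is negligible. The same holds for IC or experimental points on a face of $Q$ that lies in the bottom of its slab.

*Proof.* The decay of $\rho$ gives $\|\partial_z^\alpha\Theta_z\|_{\mathcal H}\le C^{|\alpha|+1}(|\alpha|!)^{1/\gamma}$. On each cell, the Taylor polynomial of degree $r-1$ therefore has error at most $(C/r)^r$. Tensor interpolation at the nodes reproduces this polynomial and has Lebesgue constant at most $2^{rD}$. So the interpolation error is at most $(C/r)^r$ with a larger $C$, which is negligible. ∎

**The target.** Let $\chi=\mathbf 1_{[-G,T+G]}*\varphi/\!\int\!\varphi$ and $v=\chi(t)u$. Then $\chi$ has spectrum in $[-1,1]$, and
$$\|\chi'\|_2\le C,\qquad\|\chi-\mathbf 1_{[0,T]}\|_2^2\le CG,\qquad cT\le\|v\|_{\mathcal H}^2\le CT .$$
On $[-G/2,T+G/2]$, the function $1-\chi$ is at most $Ce^{-c\sqrt G}$, which is negligible.

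**Lemma 7.** The quantity $\epsilon_0=\max_Q\|I_{Z_Q}(u-v)\|_{\mathcal H}$ is negligible.

*Proof.* Let $t_1,\dots,t_q\in[0,T]$ be the times occurring in $Z_Q$, and put
$$h(t)=1-\prod_{i=1}^q\big(1-\varphi((t-t_i)/q)\big).$$
Then $0\le h\le1$, the spectrum of $h$ lies in $[-1,1]$, $h(t_i)=1$ and $h'(t_i)=0$. So $h(1-\chi)u$ has the same $F$-values as $u-v$ on $Z_Q$. Its $\mathcal H$-norm is at most $C\|h(1-\chi)\|_2$.

On $[-G/2,T+G/2]$ the factor $1-\chi$ is negligible. Outside that interval, use $h(t)\le Cq\exp\big(-c\sqrt{\operatorname{dist}(t,[0,T])/q}\big)$ together with $G/q\ge c\Lambda^4$. ∎

**Lemma 8.** There are $w_Q\in\operatorname{ran}P_Q$ with
$$\Big\|v-\sum_Qw_Q\Big\|_{\mathcal H}\le C\eta\|v\|_{\mathcal H},\qquad\sum_Q\|w_Q\|_{\mathcal H}\le M:=C_\eta\Big(\frac{L^dT^2\Delta^2}{\ell^{3+\sigma}}\Big)^{1/2}.$$

*Proof.* Let $K:L^2\to\mathcal H$ be convolution with the kernel. It is bounded, and $\langle f,Kg\rangle_{\mathcal H}=\langle f,g\rangle_{L^2}$. Let $\tilde u$ be the solution whose initial Fourier transform is that of $u_0$ divided by $\rho(\xi,p(\xi))$. For $0\le t\le T$, the hypotheses on $u_0$ give
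$$\|\partial_x^\alpha\tilde u(\cdot,t)\|_2\le C_\alpha T^{-|\alpha|/m},\qquad\||x|\tilde u(\cdot,t)\|_2\le CL. \tag{6}$$
The second bound follows by differentiating in $\xi$, since $T|\nabla p|\le CT^{1/m}\le CL$ on the spectrum.

*Construction.* Let $\zeta(x)=\zeta_1(\eta x/L)$, where $\zeta_1\in C_c^\infty((-1,1)^d)$ equals $1$ near $0$. On slab $j$, put $\lambda=((j+1)\Delta-t)\,\zeta\tilde u$ and $\lambda_Q=\zeta_Q\lambda$. Define
$$w_Q'=\int_Q\lambda_Q(z)\,\Theta^{\rm PDE}_z\,dz+\int\lambda_Q(x,j\Delta)\,\Theta^{\rm value}_{(x,j\Delta)}\,dx,$$
where the superscripts indicate the type of functional. The function $\lambda_Q$ vanishes at the top of the slab, and $\mathcal N$ is formally skew-adjoint. Pairing with $f\in\mathcal H$ and integrating by parts gives
$$w_Q'=-K(\mathbf 1_{\rm slab}\,\mathcal N\lambda_Q). \tag{7}$$
Put $w_Q=P_Qw_Q'$. By Lemma 6, $\sum_Q\|w_Q-w_Q'\|_{\mathcal H}$ is negligible.

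*The sum.* On slab $j$,
$$-\mathcal N\lambda=\zeta\tilde u-((j+1)\Delta-t)\,\mathcal N(\zeta\tilde u).$$
Since $\mathcal N\tilde u=0$, the function $\mathcal N(\zeta\tilde u)$ is a combination of terms $\partial_x^\alpha\zeta\,\partial_x^{\alpha'}\tilde u$ with $|\alpha|\ge1$ and $|\alpha|+|\alpha'|\ge m$. There are no such terms for advection. By (6) and $L\ge T^{1/m}$, its $L^2_x$ norm is at most $C\eta/T$. By (6) again, $\|(1-\zeta)\tilde u(\cdot,t)\|_2\le C\eta$. Summing (7) therefore gives
$$\Big\|\sum_Qw_Q'-K(\mathbf 1_{[0,T]}\tilde u)\Big\|_{\mathcal H}\le C\eta\sqrt T .$$

Replacing $\mathbf 1_{[0,T]}$ by $\chi$ costs at most $C\sqrt G$. The Fourier transform of $v-K(\chi\tilde u)$ is that of $v$ multiplied by $1-\rho(\xi,p(\xi)+s)/\rho(\xi,p(\xi))=O(|s|)$. Hence $\|v-K(\chi\tilde u)\|_{\mathcal H}\le C\|\chi'\|_2\le C$. Since $1\le G\le T/\Lambda$, the first claim follows for large $LT$.

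*The norms.* Expand $\mathcal N\lambda_Q$ in the same way. A time derivative of $\zeta_Q$ costs a factor $1/\ell$. Each spatial derivative of $\zeta_Q$, $\zeta$ or $\tilde u$ costs at most $\ell^{-1/m}$, and each term has at least $m$ of them. The linear factor in $\lambda$ is at most $\Delta$, and its derivative has size $1\le\Delta/\ell$. Bounded overlap and (7) give
$$\sum_Q\|w_Q'\|_{\mathcal H}^2\le C(\Delta/\ell)^2T .$$
Cauchy–Schwarz and the count of tubes give the second claim. ∎

**Proof of Theorem 5.** All unmarked norms below are in $\mathcal H$. Let $Q_n$ be the tube selected in round $n$. Define $e_0=v$ and $e_{n+1}=(1-P_{Q_n})e_n$. The actual iterates satisfy
$$v-\hat u_{n+1}=(1-P_{Q_n})(v-\hat u_n)-I_{Z_{Q_n}}(u-v),$$
so $\|v-\hat u_n-e_n\|\le n\epsilon_0$.

The square root of the score of $Q$ is $\|P_Q(v-\hat u_n)+I_{Z_Q}(u-v)\|$, which is within $(n+1)\epsilon_0$ of $\|P_Qe_n\|$. Hence $y_n:=\|P_{Q_n}e_n\|$ satisfies
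$$y_n\ge\max_Q\|P_Qe_n\|-2(n+1)\epsilon_0 .$$

Put $E_n=\|e_n\|^2$, so that $E_{n+1}=E_n-y_n^2$. Put $M_n=M+\sum_{i<n}y_i$, and let $\theta=C\eta$ be the factor in Lemma 8. By that lemma, $e_n$ is a vector of norm at most $\theta\sqrt{E_0}$ plus elements of the tube subspaces whose norms sum to at most $M_n$. Pairing this decomposition with $e_n$ gives
$$E_n\le M_n\max_Q\|P_Qe_n\|+\theta E_0\le M_ny_n+2\theta E_0 . \tag{8}$$
The last step holds for all $n$ up to any fixed power of $LT$, by Lemma 7 and $M_n\le M+n\sqrt{E_0}$.

Let $N=\lfloor4M^2/((4\theta)^6E_0)\rfloor+1$, and suppose that $E_N>4\theta E_0$. For $n<N$, (8) then gives $y_n\ge E_n/(2M_n)$. Consequently
$$E_{n+1}\le E_n\,e^{-y_n/(2M_n)},\qquad M_{n+1}\le M_n\,e^{y_n/M_n},$$
so $E_n^2M_n$ is nonincreasing. It follows that $M_n\le M/(4\theta)^2$ and $y_n\ge(4\theta)^3E_0/(2M)$. By the choice of $N$, this contradicts $\sum_{n<N}y_n^2\le E_0$.

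Thus $E_N\le4\theta E_0\le C\eta T$. Both $N\epsilon_0$ and the $L^2$ norm of $u-v$ over $0\le t\le T$ are negligible. By Assumption 1, choosing $\eta$ small in terms of $\varepsilon$ gives the stated accuracy. Finally,
$$N\le C_\eta\frac{L^dT\Delta^2}{\ell^{3+\sigma}}\le\Lambda^C\frac{L^dT^3}{J^2k^\kappa},$$
because $\kappa=(3+\sigma)/(1+\sigma)$. ∎
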